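\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\title{Participation Collapse in Two-Class Federated Learning: A Short Proof and a Finite-$K$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A round of synchronous federated learning (FL) lasts as long as the slowest of its $K$ sampled clients, so the server must weigh the data of slow clients against their delay. For two latency classes, Lin and Ding proved that the optimal slow-class sampling mass is $O(1/K)$ when the statistical weight of that class is $O(1/K)$ and stays a fixed relative margin below an explicit threshold. This paper gives a simpler proof of their theorem. One identity splits the objective into a constant, an increasing term, and a term whose sign encodes the threshold. A monotonicity comparison then finishes the proof, with no limits, subsequences, or error estimates. The argument also gives more: at each $K$ for which the threshold inequality holds, even with no margin, the optimal slow-class mass is at most $1/(K+1)$. The same identity shows that this bound cannot be lowered uniformly over the parameters, and that, for fixed latencies, collapse fails when the weight exceeds the optimized threshold by a fixed factor.
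\end{abstract}

\begin{IEEEkeywords}
Federated learning, client sampling, stragglers, tail latency, phase transition, pinching antenna.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) trains a shared model on data that remain with the clients \cite{McMahan}. With synchronous aggregation, a single slow client delays the whole round. Sampling such clients rarely shortens the rounds, but under non-IID data it can increase the number of rounds required. The best sampling distribution is determined by both effects.

\paragraph{Client sampling under stragglers}
Luo \emph{et al.} \cite{Luo} derive a convergence bound for arbitrary sampling probabilities and use it to pose wall-clock minimization as a nonconvex problem. The work in \cite{Vardhan} also minimizes a product of round delay and round count, with a pairwise description of data heterogeneity.

\paragraph{FL over pinching-antenna systems}
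A pinching antenna (PA) radiates from a selectable point of a waveguide \cite{DingPASS}, which makes the client latencies adjustable. Its use in FL has been studied in connection with tail latency \cite{LinChenDing}, age of information \cite{WangAoI}, and unreliable uploads \cite{LinOutage}.

\paragraph{Participation collapse}
The closest work is that of Lin and Ding \cite{LinDing}, who optimize PA placement and client sampling jointly. Their main result on globally optimal sampling is a two-class phase transition \cite[Theorem~3]{LinDing}: under an explicit threshold condition, the optimal slow-class mass $\delta_K^\star$ satisfies $\sup_K K\delta_K^\star<\infty$, where $K$ is the number of draws per round. The model and the threshold used below are theirs.

Their proof, the only earlier one known to us, is an asymptotic argument by contradiction. It takes a subsequence on which $K\delta_K^\star$ diverges and bounds the limit inferior of the optimal values. It then estimates the objective at a test point and absorbs an $O(1/K)$ error into the margin in the hypothesis. The argument as given does not produce a value for the bound on $K\delta_K^\star$.

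The present paper replaces this argument with a comparison at a single value of $K$. Its contributions, all for the two-class model, are as follows:
\begin{itemize}
\item We prove \cite[Theorem~3]{LinDing} in full from one algebraic identity and the fact that $\delta(1-\delta)^K$ decreases on $[1/(K+1),1]$. No result of \cite{LinDing} and no stationarity condition for the objective is used.
\item The proof gives $\delta_K^\star\le 1/(K+1)$ whenever the threshold inequality holds at that $K$. It needs no margin and no scaling assumption, and every parameter may depend on $K$.
\item As by-products of the identity, we bound $\delta_K^\star$ from below when the optimized threshold is exceeded, and we show that $1/(K+1)$ is the best parameter-free upper bound below the threshold.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:model} defines the objective. Section~\ref{sec:collapse} contains the entire proof of the collapse theorem. Section~\ref{sec:sharp} states the two by-products, which are proved in the appendices, and Section~\ref{sec:conclusion} concludes.

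\section{System Model}\label{sec:model}
We use the model of \cite{LinDing} with the PA position held fixed, so that the channel enters only through the client latencies. The clients form a nonempty fast class $\mathcal F$ with latency $t_f>0$ and a nonempty slow class $\mathcal S$ with latency $t_s=t_f+\Delta$, where $\Delta>0$.

\subsection{Straggler Latency}
A round consists of $K\ge1$ independent draws from a distribution $q$ with positive entries. Let $\delta\triangleq\sum_{i\in\mathcal S}q_i$ be the slow-class mass. The round lasts $t_f$ if all draws are fast and $t_s$ otherwise. Its expected duration is therefore
\begin{equation}\label{eq:f}
f(\delta)=t_s-\Delta(1-\delta)^K,
\end{equation}
which increases strictly from $t_f$ to $t_s$ on $[0,1]$.

\subsection{Convergence Factor and Wall-Clock Objective}
The number of rounds is modeled by the factor $\omega\sum_i c_i/q_i+\nu$, with client weights $c_i>0$ and constants $\omega>0$, $\nu\ge0$. Put
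\[
C_f\triangleq\sum_{i\in\mathcal F}\sqrt{c_i},\qquad
C_s\triangleq\sum_{i\in\mathcal S}\sqrt{c_i}.
\]
For a given $\delta$, the Cauchy--Schwarz inequality shows that this factor is smallest when $q_i\propto\sqrt{c_i}$ within each class. It then equals
\begin{equation}\label{eq:g}
g(\delta)=\omega\Big(\frac{C_f^2}{1-\delta}+\frac{C_s^2}{\delta}\Big)+\nu .
\end{equation}
The collapse theorem concerns the scalar problem
\begin{equation}\label{eq:P}
\textbf{(P)}\qquad \min_{0<\delta<1}\ J(\delta)\triangleq f(\delta)g(\delta).
\end{equation}
A global minimizer exists because $J$ is continuous and diverges at both endpoints. We do not assume that it is unique.

\section{Optimal Participation for Two Latency Classes}

\subsection{Collapse Below the Threshold}\label{sec:collapse}
We first ask which part of $J$ can reward a larger slow-class mass. Define $A\triangleq\omega C_f^2+\nu$ and the polynomial
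\begin{equation}\label{eq:H}
H(\delta)\triangleq A\Delta\,\delta(1-\delta)^K-\omega C_s^2 f(\delta).
\end{equation}
By \eqref{eq:g}, $g(\delta)=A+\omega C_f^2\,\delta/(1-\delta)+\omega C_s^2/\delta$. Multiplying by $f(\delta)$ and writing $Af(\delta)=At_s-A\Delta(1-\delta)^K$ gives
\begin{equation}\label{eq:identity}
J(\delta)=At_s+
\underbrace{\omega C_f^2\,\frac{\delta f(\delta)}{1-\delta}}_{\text{strictly increasing}}
-\frac{H(\delta)}{\delta}.
\end{equation}
Only the last term can favor a larger $\delta$. If the maximum of $H$ is nonnegative, even that term offers no improvement beyond the maximizer. This gives the following theorem.

\begin{Theorem}\label{thm:main}
Let $K\ge1$, $0<\rho<K$, and $P_{\rho,K}\triangleq(1-\rho/K)^K$. If
\begin{equation}\label{eq:threshold}
C_s^2\le\frac{\rho}{K}\,
\frac{\Delta P_{\rho,K}}{t_s-\Delta P_{\rho,K}}\,
\frac{\omega C_f^2+\nu}{\omega},
\end{equation}
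then every global minimizer $\delta^\star$ of \textup{(P)} satisfies
\[
\delta^\star\le\frac1{K+1}.
\]
\end{Theorem}

\begin{proof}
Condition \eqref{eq:threshold} says exactly that $H(\rho/K)\ge0$. Let $z$ maximize $H$ on $[0,1]$. Then $H(z)\ge0>H(0)$, so $z>0$. On $[1/(K+1),1]$, the function $\delta(1-\delta)^K$ decreases, its derivative being $(1-\delta)^{K-1}(1-(K+1)\delta)$, while $f$ increases strictly. Hence $H$ decreases strictly there, and $z\le1/(K+1)$.

For $z<\delta<1$, the inequalities $H(\delta)\le H(z)$ and $H(z)\ge0$ give
\[
\frac{H(\delta)}{\delta}\le\frac{H(z)}{\delta}\le\frac{H(z)}{z},
\]
so $J(\delta)>J(z)$ by \eqref{eq:identity}. Thus $\delta^\star\le z\le1/(K+1)$.
\end{proof}

The theorem of Lin and Ding follows by applying this bound to each $K$ separately.

\begin{Corollary}[{\cite[Theorem~3]{LinDing}}]\label{cor:LD}
Let an instance of \textup{(P)} be given for each $K$, with a global minimizer $\delta_K^\star$. Fix $\rho>0$ and $\xi\in(0,1)$. Suppose that $C_s^2=O(1/K)$ and that, for all sufficiently large $K$,
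\begin{equation}\label{eq:margin}
C_s^2\le(1-\xi)\,\frac{\rho}{K}\,
\frac{\Delta P_{\rho,K}}{t_s-\Delta P_{\rho,K}}\,
\frac{\omega C_f^2+\nu}{\omega}.
\end{equation}
Then $\sup_K K\delta_K^\star<\infty$.
\end{Corollary}

\begin{proof}
Once $K>\rho$ and \eqref{eq:margin} holds, so does \eqref{eq:threshold}, and Theorem~\ref{thm:main} gives $K\delta_K^\star<1$. Only finitely many $K$ remain.
\end{proof}

\begin{Remark}
The reference value $At_s$ already appears in \cite{LinDing}, as a limiting lower bound on $J$ when $K\delta\to\infty$. There, the factor $1/(1-\delta)$ in $g$ produces an error at the test point $\rho/K$, and the margin $\xi$ must cover it. In \eqref{eq:identity}, the same factor sits in an increasing term, which helps the comparison and never has to be estimated. Since each $K$ is treated separately, all parameters may vary with $K$. This includes the dependence $\omega\propto1/K$ in the convergence bound of \cite{LinDing}, as well as latencies that change because the PA is repositioned, provided that there are still two classes.
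\end{Remark}

\subsection{Sharpness of the Threshold and of the Bound}\label{sec:sharp}
The proof of the collapse theorem is now complete. We next ask what happens when \eqref{eq:threshold} fails for every $\rho$. The largest value of its right-hand side over $0<\rho<K$ is the optimized threshold
\begin{equation}\label{eq:Gamma}
\Gamma_K\triangleq\frac{A}{\omega}\,
\max_{0\le\delta\le1}\frac{\Delta\,\delta(1-\delta)^K}{f(\delta)}.
\end{equation}
The maximum is attained in $(0,1)$, so Theorem~\ref{thm:main} applies exactly when $C_s^2\le\Gamma_K$. In the opposite case, \eqref{eq:identity} gives a lower bound.

\begin{Proposition}\label{prop:converse}
If $C_s^2>\Gamma_K$, every global minimizer of \textup{(P)} satisfies
\begin{equation}\label{eq:lower}
\delta^\star\ge\Big(1-\frac{\Gamma_K}{C_s^2}\Big)\,
\frac{t_f}{t_s}\,\frac{C_s}{2C_f+C_s}.
\end{equation}
In particular, if $t_f$, $t_s$, and $\xi>0$ are fixed and $C_s^2\ge(1+\xi)\Gamma_K$ for all large $K$, then $\delta_K^\star=\Omega(K^{-1/2})$, and hence $K\delta_K^\star\to\infty$.
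\end{Proposition}

\begin{proof}
The argument is given in Appendix~\ref{app:converse}.
\end{proof}

It remains to ask whether the hypothesis of Theorem~\ref{thm:main} forces a bound smaller than $1/(K+1)$.

\begin{Proposition}\label{prop:tight}
For every $K\ge1$ and $\eta>0$, there are parameters satisfying \eqref{eq:threshold} strictly, with $\rho=K/(K+1)$, for which every global minimizer of \textup{(P)} exceeds $1/(K+1)-\eta$.
\end{Proposition}

\begin{proof}
The construction is given in Appendix~\ref{app:tight}.
\end{proof}

\begin{Remark}
The product $K\delta^\star$ is the expected number of slow draws per round. At or below $\Gamma_K$, this number is less than one, and a round avoids the slow class with probability $(1-\delta^\star)^K\ge(K/(K+1))^K>1/e$. For fixed latencies and a weight $C_s^2$ that exceeds $\Gamma_K$ by a fixed factor, the expected number of slow draws is at least of order $\sqrt K$.
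\end{Remark}

\section{Conclusions}\label{sec:conclusion}
The two-class collapse theorem of \cite{LinDing} follows from identity \eqref{eq:identity} and a comparison with the maximizer of one polynomial. Under the threshold condition, with no margin, this comparison bounds the optimal slow-class mass by $1/(K+1)$ at each $K$. The same identity shows that no smaller bound depending only on $K$ is valid, and gives a lower bound above the optimized threshold. Networks with more than two latency classes are not treated here and are a natural next case.

\appendices

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
By \eqref{eq:H} and \eqref{eq:Gamma},
\[
-H(\delta)\ge\omega(C_s^2-\Gamma_K)f(\delta)\ge\omega(C_s^2-\Gamma_K)\,t_f .
\]
Dropping the positive middle term of \eqref{eq:identity} yields
\[
J(\delta^\star)\ge At_s+\frac{\omega(C_s^2-\Gamma_K)\,t_f}{\delta^\star}.
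\]
At $\delta=C_s/(C_f+C_s)$ we have $g=\omega(C_f+C_s)^2+\nu$ and $f\le t_s$. Optimality of $\delta^\star$ therefore gives
\[
J(\delta^\star)\le At_s+\omega C_s(2C_f+C_s)\,t_s .
\]
These two bounds on $J(\delta^\star)$ rearrange to \eqref{eq:lower}.

For the second claim, take $\delta=1/(K+1)$ in \eqref{eq:Gamma} and use $A/\omega\ge C_f^2$ to obtain
\[
\frac{C_s^2}{C_f^2}\ge\frac{\Gamma_K}{C_f^2}\ge\frac{\Delta}{e\,t_s(K+1)}.
\]
Since $y/(2+y)$ increases with $y=C_s/C_f$, the last factor in \eqref{eq:lower} is $\Omega(K^{-1/2})$. The first factor is at least $\xi/(1+\xi)$, and the second is fixed.

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
Put $m\triangleq1/(K+1)$ and $M\triangleq m(1-m)^K$. For $0<\varepsilon<1$, choose
\begin{gather*}
t_s=\omega=1,\qquad \Delta=C_f=\varepsilon,\\
\nu=1-\varepsilon^2,\qquad C_s^2=\varepsilon M .
\end{gather*}
Then $A=1$, $1-\varepsilon<f<1$ on $(0,1)$, and
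\[
H(\delta)=\varepsilon\big[\delta(1-\delta)^K-Mf(\delta)\big].
\]
Thus $H(m)>0$, which is the strict form of \eqref{eq:threshold} with $\rho=Km$. By \eqref{eq:identity} and $m/(1-m)\le1$, every global minimizer satisfies
\[
1-\frac{H(\delta^\star)}{\delta^\star}\le J(\delta^\star)\le J(m)\le1+\varepsilon^2 .
\]
Hence $H(\delta^\star)\ge-\varepsilon^2$, and so
\[
\delta^\star(1-\delta^\star)^K\ge M(1-\varepsilon)-\varepsilon .
\]
The continuous function $\delta(1-\delta)^K$ attains its maximum $M$ on $[0,1]$ only at $m$. For sufficiently small $\varepsilon$, the last inequality therefore forces $|\delta^\star-m|<\eta$.

\end{document}
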